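# Accuracy Limits of Signal Injection for the Levitated Ball with Unknown Eddy Currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Ortega, Siguerdidjane and Zhang estimate the position of a levitated ball from voltage and current with error $\mathcal O(\varepsilon)$, where $\varepsilon$ is the period of an injected sinusoid. We determine how far this can be improved when the load is unknown and the magnet carries an unknown passive eddy-current network of total conductance at most $G$. Let $k$ be the inductance constant and $\omega=2\pi/\varepsilon$. We assume that $G$ satisfies an explicit small-gain condition and that $kG\omega$ does not exceed the range of the air gap.

For a ball at rest, probed without noise at frequencies $\omega=\omega_1<\dots<\omega_N$, the least worst-case error of any observer is exactly $kG/\big(4(\sum_n\omega_n^{-1/2})^2\big)$. With current noise bounded by $\delta$, probing amplitude $A$ and $L=\log(GA/\delta)\to\infty$, the least error at rest is asymptotic to $kG\omega/(8L)$ over all $\varepsilon$-periodic waveforms, and to $\pi^2kG\omega/(4L^2)$ over all waveforms with no spectrum below $\omega$. The periodic law also holds for a freely hovering ball of unknown constant mass when $\delta$ dominates $\varepsilon^3$. For one sinusoid, bounded acceleration and small $\delta\le\varepsilon$, the least error is of order $\varepsilon+(G+\delta)/\varepsilon$, so no tuning brings it below order $\sqrt G$.

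## I. Introduction

Sensorless magnetic levitation recovers the air gap from the voltage and current of the coil. One approach relies on the mechanical model [6]. Another adds a fast probing voltage and reads the gap from the current ripple. The second is attractive because the reading does not depend on the weight of the object.

The ripple was formalized as a *virtual output* in [2]. In [1] it is extracted for the levitated ball by a gradient filter, with a residual error $\mathcal O(\varepsilon)$ that is presented as arbitrarily small. Later work treats general electromechanical systems and discusses the trade-off with noise [3], raises the order of the approximation [4], and uses the ripple of pulse-width modulation [5]. These results take the structure of the magnetic model to be exact. The limitations established in [7]–[9] concern the closed-loop robustness of linear time-invariant or linear periodic models.

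Eddy currents make the reluctance depend on frequency, and they are commonly modeled by a passive RL network [10]. They are known to bias the reading. It is natural to hope that the bias can be removed by using the phase of the ripple, more frequencies, or a better observer. We know of no earlier bound on what these remedies can achieve.

In this paper we compute that bound, with its constant, and attain it.

- For finitely many tones and a ball at rest, we obtain the minimax error in closed form. For a single sinusoid, the quadrature component of the ripple does not reduce it.
- For harmonic tones, a finite-window filter attains this value for a moving ball, up to $\mathcal O(\varepsilon+\delta/\varepsilon)$. For a sinusoid and an unknown time-varying load, the order $\varepsilon$ of [1] is sharp even without eddy currents.
- For arbitrary high-frequency waveforms and a ball at rest, the error decreases only logarithmically with the noise level. Periodic waveforms lose one power of the logarithm.

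Mathematically, the problem is to extrapolate a passive response to zero frequency. The closest work we know is [11], which designs multi-frequency inputs that reveal a parameter of a composite regardless of its spectral measure. It gives upper bounds and does not seek sharp ones. Power laws for extrapolating passive responses are studied in [12], and a related non-uniqueness in magnetotelluric sounding appears in [17].

Our tools are classical. They are the rational Chebyshev functions [13], the quotients used by Newman [14], constrained equilibrium measures [15], and their representation as superpositions [16]. The contribution is the resulting exact laws for signal injection.

Section II states the problem. Sections III and IV treat finitely many tones, for a ball at rest and in motion. Section V treats arbitrary waveforms, and Section VI the hovering ball. Section VII concludes, and the Appendix proves the lemmas.

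**Notation.** The symbol $s$ is the Laplace variable or $d/dt$, and $j=\sqrt{-1}$. The essential supremum norm is $\|\cdot\|$, and $\langle\cdot\rangle$ is the mean over a period. Constants in $\mathcal O(\cdot)$ and $\asymp$ do not depend on $\varepsilon$, $G$, $\delta$ or the motion.

## II. Model and Problem Formulation

Let $z$ be the air gap, so that the virtual output of [1] is $-z$. We consider

$$
\dot\lambda=u-Ri,\qquad ki=z\lambda+kY(s)[\dot\lambda],\qquad m\ddot z=mg-\frac{\lambda^2}{2k}+f. \tag{1}
$$

Here $\lambda$ is the flux linkage, $i$ the current, $u$ the voltage and $f$ a load force. The eddy currents flow in a network

$$
Y(s)=\sum_l\frac{G_l}{1+\tau_ls},\qquad G_l,\tau_l\ge0,\qquad \sum_lG_l\le G, \tag{2}
$$

with finitely or countably many branches. Thus $Y$ is convolution with a positive measure of mass at most $G$. For $Y=0$ and $f=0$ we recover the model of [1]. We write $\Gamma:=kG$.

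The voltage is $u=u_C+d$, where $u_C$ comes from a controller and the probing signal satisfies $\|d\|\le A$. The measurement $y$ satisfies $\|y-i\|\le\delta$. The positive constants $k$, $g$, $A$, $z_a<z_b$, $R_a\le R_b$ and $u_0\le\kappa$ are fixed throughout.

**Assumption 1.** With $\omega=2\pi/\varepsilon$, we have $\varepsilon\le1$, $R_bG\le z_a/(4z_b)$ and $\Gamma\omega\le z_b-z_a$.

This assumption is in force in all the propositions. It implies $G=\mathcal O(\varepsilon)$.

A *motion* is a solution of (1) on $\mathbb R$ with $R\in[R_a,R_b]$, $Y$ as in (2), $z(t)\in[z_a,z_b]$, and $\lambda,\dot\lambda$ bounded. We use three classes of motions.

- *Moving* (mov): $\|u_C\|,\|\dot u_C\|,\|\ddot z\|\le\kappa$, with any $m$ and $f$.
- *Standstill* (st): $u_C=u_0$ and $z$ is constant, so that $f$ balances the other forces.
- *Hovering* (hov): $u_C=u_0$, $f=0$, $m>0$ is any constant, and the motion is $\varepsilon$-periodic.

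An *observer* is any causal map from $(u,y)$ on $[0,\infty)$ to an estimate $\hat z$. It may use $d$ and all the stated bounds, but not $R$, $Y$, $m$ or $f$. The position estimator of [1] is of this kind.

**Minimax Observation Problem.** For each class, determine

$$
E(d,\delta):=\inf_{\text{observers}}\ \sup_{\text{motions, noises}}\ \limsup_{t\to\infty}|\hat z(t)-z(t)|,
$$

and minimize it over the probing signal.

Our lower bounds use the standard two-point argument. Suppose that two motions have the same voltage, currents within $\delta$ of each other, and gaps that always differ by at least $e$. They can produce the same measurement, so $E\ge e/2$. All our pairs share the same $R$, so knowing the resistance does not help.

We will also need the following fact. For any continuous $z(t)\in[z_a,z_b]$ and bounded $u$, the first two equations of (1) have a unique solution with $\lambda,\dot\lambda$ bounded, and

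$$
\|\lambda\|+\|\dot\lambda\|=\mathcal O(\|u\|). \tag{3}
$$

Indeed, for bounded $v$, the bounded solution of $\dot\lambda=-Rz\lambda/k+u-RY[v]$ satisfies

$$
\|\lambda\|\le\frac{k}{Rz_a}\|u-RY[v]\|,\qquad \|\dot\lambda\|\le\Big(1+\frac{z_b}{z_a}\Big)\|u-RY[v]\|.
$$

By Assumption 1, the map $v\mapsto\dot\lambda$ is a contraction with constant at most $1/2$.

For constant $z$, the same argument shows that $i=H(s)[u]$ is a convolution with a finite measure, where

$$
H(s)=\frac{F(s)}{ks+RF(s)},\qquad F(s):=z+ksY(s). \tag{4}
$$

We call $F$ the *reluctance*. Note that $H(0)=1/R$. For $\nu>0$ we have $\operatorname{Im}F(j\nu)\ge0$. Hence two plants with the same $R$ satisfy

$$
H_2-H_1=\frac{ks(F_2-F_1)}{(ks+RF_1)(ks+RF_2)},\qquad |kj\nu+RF_{1,2}(j\nu)|\ge k\nu. \tag{5}
$$

**Remark 1.** Uncertainty in the load is essential. If $m$ is known and $f=0$, the force balance gives the gap at equilibrium without any probing. We study the load-independent information that injection provides.

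## III. Signal Injection with Finitely Many Tones

Given $0<\omega_1<\dots<\omega_N$ and $b\ge0$, put $\xi=\sqrt s$ and define

$$
B:=e^{-2b\xi}\prod_{n=1}^N\frac{\xi^2-\sqrt{2\omega_n}\,\xi+\omega_n}{\xi^2+\sqrt{2\omega_n}\,\xi+\omega_n},\qquad \sigma:=\sum_n\omega_n^{-1/2},\qquad \ell:=b+\sqrt2\,\sigma .
$$

Let $B_n$ be $B$ with its $n$-th rational factor removed. At $s=j\nu$ that factor equals

$$
\frac{(\sqrt{\omega_n}-\sqrt\nu)(\sqrt{\omega_n}-j\sqrt\nu)}{(\sqrt{\omega_n}+\sqrt\nu)(\sqrt{\omega_n}+j\sqrt\nu)}. \tag{6}
$$

Its modulus is $e^{-\gamma(\nu,\omega_n)}$, where

$$
\gamma(\nu,\nu'):=\log\frac{\sqrt\nu+\sqrt{\nu'}}{|\sqrt\nu-\sqrt{\nu'}|}.
$$

The first lemma constructs two plants that are hard to distinguish. The second constructs an estimator.

**Lemma 1.** *Let $z_0=(3z_a+z_b)/4$. The functions*

$$
F_1=z_0+\frac\Gamma\ell\,\xi\,\frac{1-B}{1+B},\qquad F_2=z_0+\frac\Gamma\ell\,\xi\,\frac{1+B}{1-B}
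$$

*are reluctances of networks satisfying (2), with gaps $z_0$ and $z_0+\Gamma/\ell^2$. All their time constants are less than $\ell^2$, and*

$$
F_2-F_1=\frac{4\Gamma}{\ell}\,\frac{\xi B}{1-B^2}. \tag{7}
$$

**Lemma 2.** *Let $b=0$ and $c_n:=1/\big(\sigma^2\omega_nB_n|_{s=j\omega_n}\big)$. Every reluctance (4) satisfies*

$$
0\le\operatorname{Re}\sum_nc_nF(j\omega_n)-z\le\frac{\Gamma}{2\sigma^2}.
$$

**Proposition 1.** *Let $d=\operatorname{Re}\sum_{n=1}^Na_ne^{j\omega_nt}$, with all $a_n\ne0$ and $\omega_1=\omega$. Then*

$$
E_{\rm st}(d,0)=\frac{kG}{4\big(\sum_n\omega_n^{-1/2}\big)^2}. \tag{8}
$$

*Proof.* Apply Lemma 1 with $b=0$. The gaps differ by $\Gamma/(2\sigma^2)\le\Gamma\omega/2$, so both lie in $[z_a,z_b]$. By (5)–(7), $H_1=H_2$ at $s=0$ and at every $s=\pm j\omega_n$. The two currents are therefore identical, which gives the lower bound.

Conversely, the time averages of $y$ and $ye^{-j\omega_nt}$ converge to $u_0H(0)$ and $a_nH(j\omega_n)/2$. They determine

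$$
F(j\omega_n)=\frac{kj\omega_nH(j\omega_n)}{1-H(j\omega_n)/H(0)}. \tag{9}
$$

Let $\hat F_n$ be the resulting estimates, and set

$$
\hat z=\operatorname{Re}\sum_nc_n\hat F_n-\frac{\Gamma}{4\sigma^2}. \tag{10}
$$

By Lemma 2, the limiting error is at most $\Gamma/(4\sigma^2)$. ∎

**Remark 2.** For one sinusoid the pair is

$$
F_1=z_0+\frac{\Gamma\omega s}{s+\omega},\qquad F_2=z_0+\frac{\Gamma\omega}2+\frac\Gamma2s .
$$

A single eddy loop thus looks exactly like a plain resistor together with a displacement of the ball by $\Gamma\omega/2$. Moreover $c_1=1$, so (10) uses only $\operatorname{Re}F(j\omega)$. This is the component of the ripple that the filter of [1] extracts. Once recentered it is minimax, and the quadrature component cannot improve on it.

**Remark 3.** The first $N$ harmonics give an error asymptotic to $\Gamma\omega/(16N)$. Tones spaced by octaves leave an error above $\Gamma\omega/47$, however many are used.

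## IV. Virtual Output Filter for the Moving Ball

Let $\mathcal Z_\varepsilon$ denote the moving average over the last $\varepsilon$ units of time, as in [1], [2].

**Proposition 2.** *Let $d$ be as in Proposition 1, with fixed amplitudes $a_n$ and fixed integers $\omega_n/\omega$.*

*(i) For $t\ge2\varepsilon$, the observer (10) with*

$$
\hat F_n=\frac{2jk\omega_n}{a_n}\,\mathcal Z_\varepsilon^2\big[ye^{-j\omega_nt}\big]
$$

*has error at most $\Gamma/(4\sigma^2)+\mathcal O(\varepsilon+\delta/\varepsilon)$ on the moving class. Consequently,*

$$
E_{\rm mov}(d,\delta)=\frac{\Gamma}{4\sigma^2}+\mathcal O(\varepsilon+\delta/\varepsilon).
$$

*(ii) If $N=1$, $\varepsilon$ is small enough and $\delta\le\varepsilon$, then*

$$
E_{\rm mov}(d,\delta)\asymp\varepsilon+\frac{G+\delta}{\varepsilon}.
$$

*Proof.* (i) By (3), $\lambda$ and $\dot\lambda$ are $\mathcal O(1)$. So is $\dot z$, because $z$ and $\ddot z$ are bounded. Hence $\rho:=u_C-Rz\lambda/k$ has Lipschitz constant $\mathcal O(1)$. Since $G=\mathcal O(\varepsilon)$,

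$$
\dot\lambda=d+\rho+\mathcal O(\varepsilon),\qquad Y[\dot\lambda]=Y[d]+Y[\rho]+\mathcal O(\varepsilon^2).
$$

Let $D=\mathcal O(\varepsilon)$ be the zero-mean primitive of $d$, and consider the window $[t-2\varepsilon,t]$. Three observations apply there.

- The derivative of $z(\lambda-D)$ is a Lipschitz function plus $\mathcal O(\varepsilon)$. Hence $z(\lambda-D)$ is affine up to $\mathcal O(\varepsilon^2)$.
- The signal $Y[\rho]$ is constant up to $\mathcal O(\varepsilon^2)$.
- We have $z(\tau)D(\tau)=z(t)D(\tau)+\mathcal O(\varepsilon^2)$.

With $F$ evaluated at the gap $z(t)$, it follows that

$$
ki(\tau)=\operatorname{Re}\sum_n\frac{a_nF(j\omega_n)}{j\omega_n}e^{j\omega_n\tau}+(\text{affine in }\tau)+\mathcal O(\varepsilon^2).
$$

The transfer function of $\mathcal Z_\varepsilon^2$ has double zeros at all nonzero multiples of $j\omega$. After multiplication by $e^{-j\omega_n\tau}$, it therefore removes the affine term and the other harmonics. Thus $\hat F_n=F(j\omega_n)+\mathcal O(\varepsilon+\delta/\varepsilon)$.

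The weights $c_n$ depend only on the ratios of the tones, so Lemma 2 gives the upper bound. The lower bound is (8), since the moving class contains the standstill class.

(ii) The upper bound is (i), and (8) gives the lower bound $\Gamma\omega/4\asymp G/\varepsilon$. For the two remaining terms take $Y=0$.

By (5), two standstill gaps that differ by $e$ give currents within $Ae/(k\omega)$. Choosing $e=\min\{k\omega\delta/A,\ z_b-z_a\}$ gives a lower bound of order $\delta/\varepsilon$.

Finally, let $\lambda_1$ be the standstill flux at the gap $z_b$. Then $\lambda_1=ku_0/(Rz_b)+\mathcal O(\varepsilon)$, $\dot\lambda_1=\mathcal O(1)$ and $\ddot\lambda_1=\mathcal O(1/\varepsilon)$. Define

$$
\lambda_2=\lambda_1+\alpha\varepsilon,\qquad z_2=z_b-\frac{z_b\alpha\varepsilon}{\lambda_1+\alpha\varepsilon}.
$$

Since $z_2\lambda_2=z_b\lambda_1$ and $\dot\lambda_2=\dot\lambda_1$, the voltage and current are unchanged. Also $\ddot z_2=\mathcal O(\alpha)$, so this motion is in the moving class for a small fixed $\alpha>0$. The two gaps differ by order $\varepsilon$ at all times. ∎

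**Remark 4.** For $G=\delta=0$, part (ii) shows that the order $\varepsilon$ of [1] cannot be improved if the load may oscillate at the probing frequency. For $G>0$, the error is at least of order $\sqrt G$ whatever the period. Taking $\varepsilon$ so small that $\Gamma\omega>z_b-z_a$ does not help, because (8) applied with a smaller $G$ then gives an error of at least $(z_b-z_a)/4$.

## V. Arbitrary Waveforms and Measurement Noise

Formula (8) suggests that sufficiently many tones remove the error. However, the weights $c_n$ grow quickly and amplify the noise. We now optimize over two classes of measurable signals with $\|d\|\le A$.

- $\mathcal D_{\rm per}$ consists of the $\varepsilon$-periodic signals with zero mean.
- $\mathcal D_{\rm hp}$ consists of the high-pass signals, whose distributional Fourier transform vanishes in $(-\omega,\omega)$.

### A. Choice of the tones

Let $K$ be a large parameter. To each class we attach a density $w$ on $(0,\infty)$, a threshold $v_0$, a frequency scale $\Theta$ and a constant $J$.

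| Class | $w(v)$ | $v_0$ | $\Theta$ | $J$ |
|---|---|---|---|---|
| hp | $\pi^{-2}(v(v-1))^{-1/2}$ for $v>1$, and $0$ otherwise | $1$ | $\omega$ | $1/\pi$ |
| per | $1-\sqrt{(1-v_0/v)_+}$ | $2/\pi^2$ | $K\omega$ | $\sqrt2$ |

For $1<M\le\infty$, put

$$
V_M(v):=\int_0^M\gamma(v,v')w(v')\,dv',\qquad J_M:=\int_0^M\frac{w(v)}{\sqrt v}\,dv .
$$

**Lemma 3.** *In both cases $J_\infty=J$, $V_\infty\le1$ everywhere, and $V_\infty=1$ on $[v_0,\infty)$. For fixed finite $M$ and $K\to\infty$, there are $N=\mathcal O(K)$ distinct tones in $[\omega,2M\Theta]$ such that*

$$
\sigma=K\Theta^{-1/2}\big(J_M+o(1)\big) \tag{11}
$$

*and, uniformly in $n$, $\nu>0$ and $\omega$,*

$$
\sum_{l\ne n}\gamma(\nu,\omega_l)\ge KV_M(\nu/\Theta)-o(K),\qquad \sum_{l\ne n}\gamma(\omega_n,\omega_l)\le K+o(K). \tag{12}
$$

*In the periodic case, the tones are multiples of $\omega$ and include every positive multiple up to $v_0\Theta$.*

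### B. The minimax error

**Proposition 3.** *Let $G,\delta>0$ and $L:=\log(GA/\delta)$. As $L\to\infty$, uniformly over $\varepsilon$ and $G$ satisfying Assumption 1,*

$$
\inf_{d\in\mathcal D_{\rm per}}E_{\rm st}(d,\delta)=(1+o(1))\frac{kG\omega}{8L}, \tag{13}
$$

$$
\inf_{d\in\mathcal D_{\rm hp}}E_{\rm st}(d,\delta)=(1+o(1))\frac{\pi^2kG\omega}{4L^2}. \tag{14}
$$

*A sawtooth attains (13).*

*Proof.* Both right-hand sides are asymptotic to $\Gamma\Theta/(4K^2J^2)$ evaluated at $K=L$. Fix $\eta\in(0,1/2)$, and choose $M\ge4/\eta^2$ with $3(J-J_M)\le\eta$.

*Upper bound.* Take $K=(1-\eta)L$, $b=0$ and the tones of Lemma 3. In the high-pass case let $d=(A/N)\sum_n\cos\omega_nt$. In the periodic case let $d$ be the sawtooth of amplitude $A$, whose $r$-th harmonic has amplitude $2A/(\pi r)$. In both cases the amplitudes at the chosen tones satisfy $1/|a_n|=\mathcal O(K)$.

As $t\to\infty$, time averages give $H(0)$ with error $\mathcal O(\delta)$ and $H(j\omega_n)$ with error $\mathcal O(K\delta)$. Note that $K\delta\to0$.

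For $\nu\ge\omega$ we have $|F(j\nu)|/(k\nu)\le z_b/(k\omega)+G=\mathcal O(1)$. Hence $H$ and $(1-RH)^{-1}=1+RF/(ks)$ are uniformly bounded at the tones. Formula (9) therefore gives

$$
\limsup_{t\to\infty}|\hat F_n-F(j\omega_n)|=\mathcal O(\omega_nK\delta).
$$

By (6) and (12), $|c_n|\le e^{K+o(K)}/(\sigma^2\omega_n)$. Since $\delta=(A/k)\Gamma e^{-L}$, the noise contributes at most

$$
\frac{\Gamma}{\sigma^2}e^{K-L+o(L)}=o\Big(\frac\Gamma{\sigma^2}\Big)
$$

to (10). By Lemma 2 and (11), the total error is at most $(1+o(1))\Gamma\Theta/(4K^2J_M^2)$. Letting $\eta\to0$ proves the upper bounds.

*Lower bound: the two plants.* Take $K=(1+\eta)L$. In the high-pass case, apply Lemma 3 with $(1-\eta)\omega$ in place of $\omega$, so that $\Theta=(1-\eta)\omega$. We first claim that

$$
V_M(v)\ge1-\eta\sqrt v\qquad(v\ge v_0).
$$

This is trivial for $v\ge\eta^{-2}$. For smaller $v$ and $v'\ge M$, we have $v/v'\le1/4$ and thus $\gamma(v,v')\le3\sqrt{v/v'}$. Hence $1-V_M(v)\le3\sqrt v\,(J-J_M)$, which proves the claim.

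Apply Lemma 1 with these tones and $b=\sqrt2\,\eta K\Theta^{-1/2}$. At $s=j\nu$, write $v=\nu/\Theta$. The exponential factor of $B$ has modulus $e^{-2\eta K\sqrt v}$, so (12) gives

$$
|B|\le|B_n|\le e^{-K+o(K)}e^{-\eta K\sqrt v}\qquad(v\ge v_0,\ \text{all }n). \tag{15}
$$

By (11), half the difference of the two gaps is

$$
\frac\Gamma{2\ell^2}=\frac{\Gamma\Theta}{4K^2(J_M+\eta+o(1))^2}. \tag{16}
$$

In particular $\ell^2\omega\to\infty$, and both gaps lie in $[z_a,z_b]$ for large $K$.

Let $\Delta(\nu):=H_2(j\nu)-H_1(j\nu)$, and note that $\Delta(0)=0$. By (5) and (7),

$$
\Delta=P\,\frac{B}{1-B^2},\qquad P:=\frac{4\Gamma}{\ell}\,\frac{ks\,\xi}{(ks+RF_1)(ks+RF_2)}.
$$

For $\nu\ge\omega/2$ and large $K$, we have $|P|\le4G/(\ell\sqrt\nu)\le G$.

*Lower bound: periodic signals.* The function $\Delta$ vanishes at all harmonics up to $v_0\Theta$, and (15) applies at the others. The Fourier coefficients of $d$ are bounded by $A$, so

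$$
\|i_2-i_1\|\le2A\sum_{r\ge1}|\Delta(r\omega)|\le GA\,e^{-K+o(K)}\sum_{r\ge1}e^{-\eta\sqrt{Kr}}\le GA\,e^{-K+o(K)}.
$$

*Lower bound: high-pass signals.* Here we also need the derivative of $\Delta$. By (2), $|sF'(s)|\le\Gamma\nu$ at $s=j\nu$. Together with (5), this gives $|\nu P'(\nu)|=\mathcal O(|P|)$.

The operator $\nu\,d/d\nu$ is bounded by an absolute constant on each factor (6). It multiplies $e^{-2b\xi}$ by $-b\xi=\mathcal O(K\sqrt v)$. The product rule and (15) then give

$$
|\Delta(\nu)|+|\nu\Delta'(\nu)|\le G\,e^{-K+o(K)}\sqrt v\,e^{-\eta K\sqrt v}\qquad(v\ge1). \tag{17}
$$

Fix a smooth even function $\chi$ that vanishes on $[-1,1]$ and equals one outside $(-1-\eta/2,1+\eta/2)$. Then $1-\chi(\nu/\Theta)$ has compact support in $(-\omega,\omega)$, so as a Fourier multiplier it annihilates $d$. Hence $i_2-i_1$ is obtained from $d$ by the multiplier $\chi(\nu/\Theta)\Delta(\nu)$.

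By the Cauchy–Schwarz inequality and Plancherel's theorem, the $L^1$ norm of the corresponding kernel is at most

$$
C\big(\|\psi\|_{L^2}+\|\psi'\|_{L^2}\big),\qquad \psi(v):=\chi(v)\Delta(\Theta v),
$$

with an absolute constant $C$. By (17), we again obtain $\|i_2-i_1\|\le GA\,e^{-K+o(K)}$.

*Conclusion.* Since $K=(1+\eta)L$, in both cases $\|i_2-i_1\|\le\delta$ for large $L$, simultaneously for every $d$ in the class. So (16) is a lower bound, and letting $\eta\to0$ finishes the proof. ∎

**Remark 5.** Without eddy currents, the error at rest is linear in $\delta$. By (13), halving the error with eddy currents requires, asymptotically, squaring the ratio $\delta/(GA)$. The lower bound covers every periodic voltage $u_0+d$ of the allowed amplitude, including pulse-width modulation and the periodic reaction of a controller to the ripple.

## VI. The Hovering Ball and a Numerical Example

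### A. Constant mass and no external force

At standstill, the load cancels the ripple of the magnetic force. For periodic probing, this cancellation is unnecessary once the noise exceeds order $\varepsilon^3$.

**Proposition 4.** *There are constants $C_0,\varepsilon_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$ and $\delta\ge C_0\varepsilon^3$.*

*(i) For $d$ as in Proposition 2, $E_{\rm hov}(d,\delta)\ge\Gamma/(4\sigma^2)-\mathcal O(\varepsilon^3)$.*

*(ii) Formula (13) holds with $E_{\rm hov}$ in place of $E_{\rm st}$.*

*Proof.* Let $d\in\mathcal D_{\rm per}$, and let $z=\bar z+\zeta$ be an $\varepsilon$-periodic gap in $[z_a,z_b]$ with $\langle\zeta\rangle=0$. The solution of the electrical equations is periodic, by uniqueness. Averaging gives $\langle z\lambda\rangle=ku_0/R$, and by (3) the oscillation of $\lambda$ is $\mathcal O(\varepsilon)$. Hence $\lambda$ is bounded away from zero for small $\varepsilon$.

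A change in $\zeta$ acts on the flux equation as an input of proportional size. By (3), both $\lambda$ and $i$ are therefore Lipschitz functions of $\zeta$ in the supremum norm, with constant $\mathcal O(1)$.

The mechanical equation with $f=0$ holds if and only if

$$
m=\frac{\langle\lambda^2\rangle}{2kg},\qquad \ddot\zeta=g\Big(1-\frac{\lambda^2}{\langle\lambda^2\rangle}\Big). \tag{18}
$$

The last expression is $\mathcal O(\varepsilon)$ and has zero mean. Double integration of zero-mean periodic functions has gain at most $\varepsilon^2$. Thus every hovering motion has $\|\zeta\|=\mathcal O(\varepsilon^3)$, and its current is within $C\varepsilon^3$ of the standstill current at $\bar z$, for a constant $C$.

Conversely, suppose that $\bar z$ is at distance at least $(z_b-z_a)/4$ from both endpoints. On the continuous zero-mean periodic functions with $\|\zeta\|\le(z_b-z_a)/4$, equation (18) defines a self-map with Lipschitz constant $\mathcal O(\varepsilon^2)$. Its fixed point is a hovering motion. This applies to both plants of Lemma 1 whenever $\Gamma/\ell^2\le(z_b-z_a)/2$, as in Propositions 1 and 3.

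Set $C_0=4C$. The pair used in Proposition 1 proves (i). For the lower bound in (ii), use the pair of Proposition 3 at noise level $\delta/2$. For the upper bound, use its observer at noise level $2\delta$. These changes shift $L$ by $\log2$, and the remaining error is $\mathcal O(\varepsilon^3)=\mathcal O(\Gamma e^{-L})=o(\Gamma\omega/L)$. ∎

An example of the regime in (ii) is $G\asymp\varepsilon$ and $\delta\asymp\varepsilon^3$ with $\varepsilon\to0$.

### B. Numerical example

We take the simulation values of [1], namely $k=6.4042\times10^{-3}$ H·m, $\varepsilon=1/300$ s and a nominal gap of 5 mm. We add an illustrative core-loss resistance $1/G=10$ kΩ and let the gap range from 4 to 6 mm. Evaluating (8) for the first $N$ harmonics gives the following errors.

| $N$ | 1 | 2 | 3 | 10 |
|---|---|---|---|---|
| $E_{\rm st}(d,0)$ [mm] | 0.302 | 0.104 | 0.058 | 0.012 |

With one sinusoid and an exact current sensor, no observer can guarantee an error below 6% of the gap. For comparison, a probing amplitude of 1 V makes the hovering ball vibrate by only about $3\times10^{-8}$ m.

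## VII. Concluding Remarks

Under an unknown load and unknown passive eddy currents, the residual error of signal injection cannot be made arbitrarily small by raising the probing frequency. We have given its exact value for finitely many tones and its sharp asymptotics for arbitrary high-frequency waveforms. The scope of these results is as follows.

- The standstill lower bounds apply to every larger class of motions. The matching upper bound is proved at rest for (14), and at rest and in hover for (13). We do not claim either for general motion.
- The network is unknown, independent of the gap, and exerts no force. Calibration against a position sensor supplies information that our observers do not have.
- The lower bounds assume that the voltage has no content below $\omega$ other than its mean. The accuracy achievable by controllers that also probe slowly is not determined here, and we do not address closed-loop stability.
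- The noise is bounded and worst-case. Random noise can be averaged, but the noise-free bound (8) still applies.

## Appendix

### Proof of Lemma 1

As a function of $\xi$, $B$ is meromorphic and real on the real axis. It satisfies $B(-\xi)=1/B(\xi)$, and $|B|<1$ for $\operatorname{Re}\xi>0$. Hence each function $h=(1\mp B)/(1\pm B)$ is real, odd and meromorphic, with positive real part in the right half-plane.

By the Herglotz representation for meromorphic functions [18, Ch. VII], every such function has a Foster expansion

$$
h(\xi)=\frac{\alpha_0}\xi+\alpha_\infty\xi+\sum_l\frac{\alpha_l\,\xi}{\xi^2+x_l},
$$

with nonnegative coefficients, $x_l>0$ and $\sum_l\alpha_l/x_l<\infty$. Therefore

$$
\xi h=\alpha_0+s\Big(\alpha_\infty+\sum_l\frac{\alpha_l/x_l}{1+s/x_l}\Big).
$$

So $F_1$ and $F_2$ have the form (4). The gap is the value at $s=0$, and $k$ times the total conductance is the derivative there.

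Near the origin, $B=e^{-2\phi}$ with

$$
\phi=b\xi+\sum_n\operatorname{artanh}\frac{\sqrt{2\omega_n}\,\xi}{\omega_n+\xi^2}=\ell\xi-\ell_3\xi^3+\cdots,\qquad \ell_3=\frac{\sqrt2}3\sum_n\omega_n^{-3/2}\le\frac{\ell^3}6 .
$$

The two functions $h$ are $\tanh\phi$ and $\coth\phi$, and

$$
\xi\tanh\phi=\ell s+\cdots,\qquad \xi\coth\phi=\frac1\ell+\Big(\frac\ell3+\frac{\ell_3}{\ell^2}\Big)s+\cdots .
$$

The gaps are thus $z_0$ and $z_0+\Gamma/\ell^2$. The total conductances are $G$ and at most $G/2$, respectively.

For $\xi=jx$ with $x>0$, the continued function $\phi/j$ is real, with derivative

$$
b+\sum_n\frac{\sqrt{2\omega_n}(\omega_n+x^2)}{\omega_n^2+x^4}\le\frac{1+\sqrt2}2\,\ell .
$$

A nonzero pole requires $\phi/j\ge\pi/2$, and hence $x>1/\ell$. So every time constant is less than $\ell^2$. Identity (7) follows by subtraction. ∎

### Proof of Lemma 2

The function $T:=(B+1/B)/2$ is even in $\xi$. It is thus a proper real rational function of $s$, with denominator $\prod_n(s^2+\omega_n^2)$. Near zero,

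$$
T=\cosh2\phi=1+4\sigma^2s+\cdots .
$$

For $s\le0$ we have $|B|=1$, so $-1\le T\le1$ there.

For a single factor, $T=1+4\omega_ns/(s^2+\omega_n^2)$, whose residue at $j\omega_n$ is $2\omega_n$. In general the residue is therefore $2\omega_n/B_n|_{s=j\omega_n}=2\sigma^2\omega_n^2c_n$. Partial fractions give, for real $x$,

$$
r(x):=\frac{1-T(-x)}{4\sigma^2x}=\operatorname{Re}\sum_n\frac{c_n\,j\omega_n}{x+j\omega_n}.
$$

Now $r(0)=1$, so $\operatorname{Re}\sum_nc_n=1$. Also $0\le xr(x)\le1/(2\sigma^2)$ for $x\in[0,\infty]$. With $x_l=1/\tau_l$, we conclude that

$$
\operatorname{Re}\sum_nc_nF(j\omega_n)=z+k\sum_lG_l\,x_lr(x_l)\in\Big[z,\ z+\frac\Gamma{2\sigma^2}\Big].
$$

This is the claim. ∎

### Proof of Lemma 3

*The potentials.* In the high-pass case, substitute $v=\cosh^2\theta$ and $v'=\cosh^2\theta'$. Then $w(v')\,dv'=2\,d\theta'/\pi^2$ and

$$
\gamma(v,v')=\log\coth\frac{|\theta-\theta'|}2+\log\coth\frac{\theta+\theta'}2 .
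$$

Since $\int_{\mathbb R}\log\coth(|\theta|/2)\,d\theta=\pi^2/2$, we get $V_\infty=1$ on $[1,\infty)$. For $v<1$, use $\gamma(v,v')\le\gamma(1,v')$ for $v'>1$. Finally, $J_\infty=2\pi^{-2}\int_0^\infty d\theta/\cosh\theta=1/\pi$.

In the periodic case, with $v_0=2/\pi^2$, direct integration gives

$$
w_{\rm per}(v)=\frac1{v_0}\int_0^{v_0}w_{\rm hp}(v/x)\,\frac{dx}x .
$$

The kernel $\gamma$ is scale invariant. So the potential of $w_{\rm per}$ at $v$ is the mean of the high-pass potential at $v/x$ over $0<x<v_0$. It is therefore at most one, and equals one for $v\ge v_0$. In the same way, $J_\infty=2/(\pi\sqrt{v_0})=\sqrt2$.

*The tones.* Let

$$
\Phi(\nu):=K\int_0^{\min(\nu/\Theta,M)}w(v)\,dv .
$$

Take the first points at which $\Phi=1,2,\dots,\lfloor\Phi(\infty)\rfloor$. In the periodic case, round each of them up to a multiple of $\omega$. There $\Phi'\le1/\omega$, with equality below $v_0\Theta$. Hence the rounded points are distinct and include all positive multiples of $\omega$ up to $v_0\Theta$.

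In both cases the counting function of the tones differs from $\Phi$ by at most 2. Integration by parts gives

$$
\Big|\sum_n\psi(\omega_n)-\int\psi\,d\Phi\Big|\le2\operatorname{Var}\psi \tag{19}
$$

for every continuous $\psi$ of bounded variation that vanishes at infinity.

Taking $\psi(\nu)=\max(\nu,\omega)^{-1/2}$ gives $\sigma=K\Theta^{-1/2}J_M+\mathcal O(\omega^{-1/2})$. This proves (11), because $K\Theta^{-1/2}\ge\sqrt{K/\omega}$.

Next let $\gamma_K:=\min(\gamma,\sqrt K)$. As a function of its second argument, it is unimodal with variation $2\sqrt K$. By (19),

$$
\sum_{l\ne n}\gamma_K(\nu,\omega_l)=K\int_0^M\gamma_K(\nu/\Theta,v)\,w(v)\,dv+\mathcal O(\sqrt K). \tag{20}
$$

We have $w\in L^{3/2}(0,M)$. Moreover $(\gamma-\gamma_K)(x,\cdot)\to0$ in $L^3(0,M)$ uniformly in $x>0$. This follows from scale invariance when $x\le2M$, and the difference vanishes for large $K$ when $x>2M$. By Hölder's inequality, the integral in (20) is $V_M(\nu/\Theta)+o(1)$, uniformly in $\nu$. Since $\gamma\ge\gamma_K$, the first inequality in (12) follows.

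Finally, consecutive tones have ratio at least $1+\alpha K^{-2}$, with $\alpha=\alpha(M)>0$. In the periodic case this holds because they are distinct multiples of $\omega$ not exceeding $2MK\omega$. In the high-pass case it holds because an interval of length $\mu$ has $w$-mass at most $2\sqrt\mu/\pi^2$.

Hence $\gamma(\omega_n,\omega_l)=\mathcal O(\log K)\le\sqrt K$ for $l\ne n$ and large $K$. The truncation is then inactive at $\nu=\omega_n$, and (20) with $V_M\le1$ gives the second inequality in (12). ∎
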